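\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\hx}{\hat{x}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{Matching iteration bounds for the sparse Kaczmarz method with optimal surrogate hyperplanes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The surrogate hyperplane sparse Kaczmarz method for regularized basis pursuit allows an arbitrary weight vector in every iteration. We determine the least number of iterations over all sequences of weights, for every problem of rank at least two and every tolerance below the smallest nonzero modulus in the solution. The formula has an additive error that is bounded uniformly in the tolerance and for all large regularization parameters. It shows that no choice of weights, including relaxed minimal error momentum, improves the order of the worst-case dependence on the condition number. For $m\times n$ Gaussian matrices with $m\to\infty$, $n/m\to\infty$ and a recovered sparse signal, the best convergence factor is $1-(2+o(1))\frac mn\ln\frac nm$ with high probability, and no iteration that identifies the support attains it.
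\end{abstract}

\section{Introduction}

Let $A\in\R^{m\times n}$, let $b\neq0$ lie in the range of $A$, and let $\lambda>0$. We study the regularized basis pursuit problem
\begin{equation}\label{eq:P}
\min_{x\in\R^n} f(x):=\lambda\|x\|_1+\frac12\|x\|_2^2\quad\text{s.t.}\quad Ax=b,
\end{equation}
a standard model for sparse recovery \cite{yin,laiyin}. Its unique solution is denoted by $\hx$, and $|\hx|_{\min}$ is the smallest modulus of a nonzero entry of $\hx$.

The sparse Kaczmarz method \cite{lwsm,lsw} solves \eqref{eq:P} with one equation per step, whereas the linearized Bregman method uses all equations at once. Their linear convergence was proved by Sch\"opfer and Lorenz \cite{sl}, for random rows, and by Lai and Yin \cite{laiyin}, respectively. Better search directions have since been sought through sketching \cite{yuan}, averaging \cite{tl} and adaptive momentum \cite{lw,zeng,zhang}. Acceleration of Nesterov type is treated in \cite{tnl}.

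Extending \cite{wy}, Wang, Yin and Zhao \cite{wyz} gave a scheme whose $k$th step uses the surrogate hyperplane $\eta_k^TAx=\eta_k^Tb$, with a free weight vector $\eta_k\in\R^m$. For $\eta_k=b-Ax_k$, which gives the dynamic step size of \cite{lsw}, they showed that the Bregman distance to $\hx$ contracts by the factor $1-q$, where
\begin{equation}\label{eq:q}
q=\frac1{2K}\cdot\frac{|\hx|_{\min}}{|\hx|_{\min}+2\lambda},\qquad
K=\frac{\sigma_{\max}^2(A)}{\tilde\sigma_{\min}^2(A)},
\end{equation}
and $\tilde\sigma_{\min}(A)$ is the least nonzero singular value of any column submatrix of $A$. This leaves the question of how much other weights can gain. For $\lambda=0$ there is no limit, since $A^T\eta_0=\hx$ solves the problem in one step.

The results above are upper bounds for particular rules, and we know of no lower bound that holds for all weights. Tight worst-case bounds are available for the classical Kaczmarz method \cite{yd}. The work closest to ours in form is that of Demanet and Zhang \cite{dz}. They expressed the eventual rate of the Douglas--Rachford iteration for basis pursuit through principal angles, and observed that the relevant angle changes at boundary fixed points. They analyze one fixed iteration and do not estimate the length of its transient phase.

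In this paper the question is answered for each individual problem. Let $N(\varepsilon)$ be the least $k$ for which some weights give $\|x_k-\hx\|_2\le\varepsilon$. For $\rank A\ge2$ and $0<\varepsilon<|\hx|_{\min}$ we prove
\begin{equation}\label{eq:law}
N(\varepsilon)=\min_{v\in Y}\left\{\frac{\|v-\hx\|_2^2}{f(\hx)}+\frac{\ln(\|\hx\|_2/\varepsilon)}{-\ln(1-h(v))}\right\}+O(1).
\end{equation}
Here $Y$ is the polytope of dual solutions, and $h(v)$ is the squared cosine of the angle between the row space of $A$ and a coordinate cone determined by $v$. The remainder is bounded uniformly in $\varepsilon$ and, for fixed $A$ and $b$, uniformly for all large $\lambda$. Neither strict complementarity nor uniqueness of the dual solution is assumed. As consequences, we find the best asymptotic convergence factor, decide when finite termination is possible, and show that no weights improve $q$ by more than a factor $4$ in the worst case. We also evaluate the best factor for wide Gaussian matrices.

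The lower bound in \eqref{eq:law} applies even to weights chosen with knowledge of $\hx$. The weights that attain it use such knowledge, so they prove sharpness and are not proposed as a solver.

Section \ref{sec:2} describes the steps that arbitrary weights can produce. Section \ref{sec:3} proves the two halves of \eqref{eq:law}. Section \ref{sec:4} applies them to a small example, to the worst case and to Gaussian matrices, and Section \ref{sec:5} concludes.

\section{The surrogate hyperplane sparse Kaczmarz method with arbitrary weights}\label{sec:2}

This section fixes the notation and collects estimates that hold for every choice of weights.

We write $\|\cdot\|=\|\cdot\|_2$, $V=\mathcal R(A^T)$, $I=\supp\hx$ and $s=|I|$, and $P$ is the orthogonal projection onto $V$. The symbol $C_V$ stands for constants that depend only on the subspace $V\subset\R^n$. With the soft shrinkage $S_\lambda(u)=\sign(u)\max(|u|-\lambda,0)$, put
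$$
c(u)=S_\lambda(u)-\hx,\qquad p(u)=u-S_\lambda(u)\in[-\lambda,\lambda]^n .
$$
Both maps act entrywise and are nondecreasing. Their increments between two points $u$ and $u'$ therefore satisfy
\begin{equation}\label{eq:mono}
\Delta c+\Delta p=u'-u,\qquad \Delta c_j\,\Delta p_j\ge0,\qquad \|\Delta c\|^2\le\langle\Delta c,u'-u\rangle ,
\end{equation}
and both maps are nonexpansive. The Bregman distance from $S_\lambda(u)$ to $\hx$ with subgradient $u$ is
$$
D(u)=\tfrac12\|S_\lambda(u)\|^2-\langle u,\hx\rangle+f(\hx)\ge0 ,
$$
and $\nabla D=c$. By the Lagrange multiplier rule, the set of dual solutions
$$
Y=\{v\in V: c(v)=0\}=V\cap\partial f(\hx)
$$
is nonempty. It is the polytope in $V$ given by $v_j=\hx_j+\lambda\sign\hx_j$ for $j\in I$ and $|v_j|\le\lambda$ for $j\notin I$. We put $e(u)=\dist(u,Y)$, so that $\|c(u)\|\le e(u)$.

For $v\in Y$ define the cone
$$
\cC(v)=\{w\in\R^n:\ w_j=0\text{ if }|v_j|<\lambda,\quad w_jv_j\ge0\text{ if }|v_j|=\lambda\},
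$$
let $\Pi_v$ be the projection onto it, and set
$$
h(v)=\max_{z\in V,\ \|z\|=1}\|\Pi_vz\|^2=\max_{w\in\cC(v),\ \|w\|=1}\|Pw\|^2 .
$$
Both maxima equal the square of the largest inner product between unit vectors of $V$ and $\cC(v)$. Since $\Pi_vv$ keeps the entries of $v$ of largest modulus, $h(v)\ge1/n$. Put
$$
g(v)=-\ln(1-h(v))\in[1/n,\infty],\qquad T(u)=\frac{\|p(u)\|^2}{f(\hx)} .
$$
With the convention $1/\infty=0$, the main term of \eqref{eq:law} is
$$
\Phi(\varepsilon)=\min_{v\in Y}\left\{T(v)+\frac{\ln(\|\hx\|/\varepsilon)}{g(v)}\right\}.
$$
The minimum exists because $\cC(v')\subset\cC(v)$ for all $v'\in Y$ near $v$. From $\|p(u)\|\le\lambda\sqrt n$ and $f(\hx)\ge\lambda\|\hx\|$ we get
\begin{equation}\label{eq:lip}
|T(u)-T(u')|\le\frac{2\sqrt n}{\|\hx\|}\,\|u-u'\| .
\end{equation}

The scheme of \cite{wyz} is stated as Algorithm \ref{alg}.

\begin{algorithm}[!htbp]
\caption{The surrogate hyperplane sparse Kaczmarz method \cite{wyz}}\label{alg}
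\begin{algorithmic}[1]
\State Set $x_0=x_0^*=0$.
\For{$k=0,1,2,\ldots$}
\State Choose any $\eta_k\in\R^m$ with $A^T\eta_k\ne0$.
\State Set $x_{k+1}^*=x_k^*+\dfrac{\eta_k^T(b-Ax_k)}{\|A^T\eta_k\|^2}A^T\eta_k$ and $x_{k+1}=S_\lambda(x_{k+1}^*)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:sphere}
A vector $d\neq0$ is a possible step of Algorithm \ref{alg} from $x_k^*=u$ if and only if $d\in V$ and $\|d\|^2+\langle d,c(u)\rangle=0$.
\end{lemma}

\begin{proof}
Since $b=A\hx$, the step is the orthogonal projection of $-c(u)$ onto the line through $A^T\eta_k$, so it satisfies the equation. Conversely, choose $\eta_k$ with $A^T\eta_k=d$.
\end{proof}

Our lower bounds need only an inequality. A step $d\in V$ from $u\in V$ is called \emph{admissible} if
\begin{equation}\label{eq:adm}
\|d\|^2+\langle d,c(u)\rangle\le0 .
\end{equation}
A sequence with $x_0^*=0$ and $x_k=S_\lambda(x_k^*)$ is admissible if all its steps are. This covers damped steps of Algorithm \ref{alg} and the linearized Bregman method with step sizes at most $\sigma_{\max}^{-2}(A)$. It also covers the relaxed minimal error momentum steps of \cite[Section 4.2]{lw} and \cite[Section 4]{zeng}. These minimize $\langle c(u),d\rangle+\frac12\|d\|^2$ over a subspace of $V$, so they satisfy \eqref{eq:adm} with equality.

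The next lemma adds one term to the descent inequality of \cite[Lemma 2.3]{wyz}. That term makes the coefficient of $T$ in \eqref{eq:law} sharp. The passage from dissipation to distance is a standard argument for gradient flows \cite{ags}.

\begin{lemma}\label{lem:energy}
An admissible step satisfies
$$
D(u+d)\le D(u)-\tfrac12\|d\|^2-\tfrac12\|p(u+d)-p(u)\|^2 .
$$
Consequently, every admissible sequence satisfies
$$
k\ge\frac{\|x_k^*\|^2+\|p(x_k^*)\|^2}{2f(\hx)}\ge T(x_k^*).
$$
\end{lemma}

\begin{proof}
Let $x=S_\lambda(u)$ and $x'=S_\lambda(u+d)$, so that $\Delta c=x'-x$ and $d=\Delta c+\Delta p$. We have $\langle x',p(u+d)\rangle=\lambda\|x'\|_1\ge\langle x',p(u)\rangle$, hence $-\langle x,\Delta p\rangle\le\langle\Delta c,\Delta p\rangle$. Therefore
\begin{align*}
D(u+d)-D(u)&=\langle c(u),d\rangle-\langle x,\Delta p\rangle+\tfrac12\|\Delta c\|^2\\
&\le-\|d\|^2+\langle\Delta c,\Delta p\rangle+\tfrac12\|\Delta c\|^2
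=-\tfrac12\|d\|^2-\tfrac12\|\Delta p\|^2 .
\end{align*}
Sum over the first $k$ steps, use $D\ge0$ and $D(0)=f(\hx)$, and apply the Cauchy--Schwarz inequality. Finally, $\|p(x_k^*)\|\le\|x_k^*\|$.
\end{proof}

\begin{lemma}\label{lem:short}
Let $d$ be an admissible step from $u$, and suppose that $\|Pc(u)\|^2\le\theta\|c(u)\|^2$ with $\theta\ge0$. Then $\|d\|\le\theta e(u)$, and hence $e(u+d)\ge(1-\theta)e(u)$. In particular, $\|d\|\le e(u)$ always holds.
\end{lemma}

\begin{proof}
Let $y\in Y$ be nearest to $u$ and write $c=c(u)$. By \eqref{eq:mono}, $\|c\|^2\le\langle c,u-y\rangle\le\|Pc\|e(u)$, so $\|c\|\le\sqrt\theta\,e(u)$. By \eqref{eq:adm}, $\|d\|\le\|Pc\|\le\sqrt\theta\,\|c\|$.
\end{proof}

Three constants enter the remainder in \eqref{eq:law}. First, by Hoffman's theorem \cite{hoffman} there is $H\ge1$, depending only on $V$, such that
\begin{equation}\label{eq:hoff}
\dist(u,V\cap B)\le H\dist(u,B)
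\end{equation}
for all $u\in V$ and every product $B$ of closed intervals that meets $V$. If $\|c(u)\|<|\hx|_{\min}$, then $S_\lambda(u)$ has the signs of $\hx$ on $I$, so $\dist(u,\partial f(\hx))=\|c(u)\|$. Thus
\begin{equation}\label{eq:eb}
e(u)\le H\|c(u)\|\qquad\text{if }u\in V\text{ and }\|c(u)\|<|\hx|_{\min}.
\end{equation}
Second, at most $4^n$ different cones $\cC(v)$ occur as $b$, $\lambda$ and $v$ vary. Hence there is $\beta\in(0,1]$, depending only on $V$, such that
\begin{equation}\label{eq:beta}
\dist(w,V)\ge\beta\|w\|\qquad\text{if }w\in\cC(v)\text{ and }h(v)<1 .
\end{equation}
Third, let
$$
\delta=\min\{|v_j-\omega\lambda|:\ v\text{ a vertex of }Y,\ 1\le j\le n,\ \omega=\pm1,\ v_j\ne\omega\lambda\}.
$$
Then $0<\delta\le|\hx|_{\min}$. We set
$$
\tau=\frac{\delta}{2n^2H},\qquad \rho=\frac{\beta\tau}{4}.
$$
The \emph{slacks} of $v\in Y$ are the numbers $\lambda-\omega v_j\ge0$ with $j\notin I$ and $\omega=\pm1$. We call $v$ \emph{separated} if each slack is zero or at least $\tau$. Every vertex is separated.

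\begin{lemma}\label{lem:round}
For each $y\in Y$ there is a separated $v\in Y$ with $\|v-y\|\le\delta/(2\sqrt n)$ such that every slack smaller than $\tau$ at $y$ vanishes at $v$. In particular, $h(v)\ge h(y)$ and $T(v)\le T(y)+1$.
\end{lemma}

\begin{proof}
Suppose that $y$ is not separated, and consider the slacks smaller than $\tau$ at $y$. Their sum is an affine function whose value at $y$ is below $2n\tau\le\delta$. It is therefore below $\delta$ at some vertex, where all these slacks must vanish. By \eqref{eq:hoff}, they all vanish at a point of $Y$ within $H\sqrt n\,\tau$ of $y$.

This operation increases the number of zero slacks, so a separated point is reached after at most $n$ operations. The total displacement is at most $n^{3/2}H\tau=\delta/(2\sqrt n)$. The last assertions follow from $\cC(y)\subset\cC(v)$ and \eqref{eq:lip}.
\end{proof}

\section{The surrogate hyperplane sparse Kaczmarz method with optimal weights}\label{sec:3}

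In this section we first bound every admissible sequence from below, and then construct weights that attain the bound.

A local analysis near $Y$ is not enough for the lower bound, because a well-chosen step might reach $Y$ from far away. The next lemma controls such steps. Its hypothesis concerns only the point where the step ends.

\begin{lemma}\label{lem:jump}
Let $d$ be an admissible step from $u$, and let $u'=u+d$ satisfy $e(u')\le\rho$. Then there is $v\in Y$ with
$$
\|v-u'\|\le\rho+\frac{\delta}{2\sqrt n}\qquad\text{and}\qquad e(u')\ge(1-h(v))\,e(u).
$$
\end{lemma}

\begin{proof}
Let $y\in Y$ be nearest to $u'$, and obtain $v$ from $y$ by Lemma \ref{lem:round}. The first inequality is then clear. Put
$$
\xi=u'-y,\qquad e'=\|\xi\|,\qquad c=c(u),\qquad \pi=p(u)-p(y).
$$
We may assume that $h(v)<1$ and $c\ne0$. Since $u-y=c+\pi$, we have $d+c=\xi-\pi$, and \eqref{eq:adm} becomes
\begin{equation}\label{eq:jump}
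\|\xi-\pi\|^2+\langle c,\pi\rangle\le\langle c,\xi\rangle\le\|c\|e' .
\end{equation}
Each product $c_j\pi_j$ is nonnegative by \eqref{eq:mono}.

Let $\bar c=c-\Pi_vc$. If $\bar c_j\ne0$, then $j\notin I$, $\bar c_j=c_j$, and $v_j\ne\omega\lambda$ for $\omega=\sign c_j$. Moreover $p(u)_j=\omega\lambda$ and $p(y)_j=y_j$. The choice of $v$ thus gives
\begin{equation}\label{eq:bad}
\bar c_j\neq0\quad\Longrightarrow\quad|\pi_j|=\lambda-\omega y_j\ge\tau .
\end{equation}
Hence $\tau\|\bar c\|\le\langle c,\pi\rangle\le\|c\|\rho$, that is, $\|\bar c\|\le\beta\|c\|/4$.

Since $d\in V$, \eqref{eq:jump} also gives $\dist(c,V)\le\|c+d\|\le\sqrt{\|c\|e'}$. Applying \eqref{eq:beta} to $\Pi_vc$, we obtain
$$
\beta\|c\|\le\dist(\Pi_vc,V)+\|\bar c\|\le\dist(c,V)+2\|\bar c\|\le\sqrt{\|c\|e'}+\frac\beta2\|c\| .
$$
It follows that $\sqrt{\|c\|e'}\le2e'/\beta$. Using \eqref{eq:jump} once more,
$$
\|\pi\|\le e'+\frac{2e'}{\beta}\le\frac{3\rho}{\beta}<\tau .
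$$
By \eqref{eq:bad}, $\bar c=0$. Thus $c\in\cC(v)$, and Lemma \ref{lem:short} applies with $\theta=h(v)$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $0<\varepsilon<|\hx|_{\min}$. If an admissible sequence satisfies $\|x_N-\hx\|\le\varepsilon$, then
$$
N\ge\Phi(\varepsilon)-n\ln\frac{H\|\hx\|}{\rho}-2\sqrt n\,H-3 .
$$
\end{theorem}

\begin{proof}
Write $e_k=e(x_k^*)$. Then $e_0\ge\|\hx\|>\rho$, and $e_N\le H\varepsilon$ by \eqref{eq:eb}.

Suppose first that $e_N>\rho$, and let $v\in Y$ be nearest to $x_N^*$. Lemma \ref{lem:energy} and \eqref{eq:lip} give $N\ge T(v)-2\sqrt nH$. Since $\varepsilon>\rho/H$, we also have $\ln(\|\hx\|/\varepsilon)/g(v)\le n\ln(H\|\hx\|/\rho)$, and the claim follows.

Now let $e_N\le\rho$, and let $k_0$ be the largest index below $N$ with $e_{k_0}>\rho$. Apply Lemma \ref{lem:jump} to each step that ends at some $x_k^*$ with $k_0<k\le N$. Among the resulting points of $Y$, choose $v$ with the largest value of $h$, and let $\ell$ be the corresponding index. With $\gamma=1-h(v)$,
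\begin{equation}\label{eq:back}
\|v-x_\ell^*\|\le\rho+\frac\delta{2\sqrt n},\qquad e_k\ge\gamma e_{k-1}\quad(k_0<k\le N).
\end{equation}
If $\gamma=0$, put $M=0$. Otherwise $e_N>\gamma^{N-k_0}\rho$, and we put $M=\lfloor\ln(\rho/e_N)/g(v)\rfloor$. In both cases $0\le M\le N-k_0$ and
\begin{equation}\label{eq:M}
M\ge\frac{\ln(\|\hx\|/\varepsilon)}{g(v)}-n\ln\frac{H\|\hx\|}\rho-1 .
\end{equation}

The two terms of $\Phi$ add up because the last $M$ steps hardly move the iterate. Indeed, let $k_1=N-M$. For $k_1\le k<N$, Lemma \ref{lem:short} and \eqref{eq:back} give
$$
\|x_{k+1}^*-x_k^*\|\le e_k\le\gamma^{k-N}e_N\le\gamma^{k-k_1}\rho .
$$
These steps have total length at most $\rho/h(v)\le n\rho$. For $j=\min(\ell,k_1)$ we conclude that
$$
\|v-x_j^*\|\le(n+1)\rho+\frac{\delta}{2\sqrt n}\le\frac\delta{\sqrt n}.
$$
Lemma \ref{lem:energy} and \eqref{eq:lip} now yield $k_1\ge j\ge T(x_j^*)\ge T(v)-2$. Adding \eqref{eq:M} completes the proof.
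\end{proof}

For the upper bound, we show that suitable weights make the iterates follow a prescribed descending path.

\begin{lemma}\label{lem:path}
Let $\Gamma$ be a polygonal path in $V$ from $0$ to $v\in Y$. Suppose that $\langle c(u),a\rangle<0$ at each point $u$ before the end, where $a$ is the unit direction in which $\Gamma$ leaves $u$. Then there are weights for which the iterates $x_k^*$ of Algorithm \ref{alg} advance along $\Gamma$, staying at $v$ if they reach it. Each step from a point $u\neq v$ either equals $-\langle c(u),a\rangle a$, or reaches or passes the end of the current segment.
\end{lemma}

\begin{proof}
The function $D$ decreases strictly along $\Gamma$, so $\Gamma$ does not meet itself. The function
$$
\psi(w)=\|w-u\|^2+\langle w-u,c(u)\rangle
$$
is negative on $\Gamma$ just after $u$, and $\psi(v)\ge0$ because $\|c(u)\|\le\|u-v\|$. By Lemma \ref{lem:sphere}, we can step to the first zero of $\psi$ on $\Gamma$ after $u$. On the line through the current segment, the only zero other than $u$ is $u-\langle c(u),a\rangle a$. At $v$, every weight gives the zero step.
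\end{proof}

The path should run straight towards $v$ and then turn, within a bounded number of steps, into a direction that attains $h(v)$. The next lemma provides the turn. Put $Z(v)=\{w\in V:\Pi_vw=0\}$. For any $i\in I$, this cone lies in
$$
W=\{w\in V:w_i=0\},
$$
which is a hyperplane of $V$ because $v_i\neq0$.

\begin{lemma}\label{lem:turn}
There are $\alpha\in(0,1]$ and $L\in\mathbb N$, depending only on $V$, with the following property. Let $v\in Y$, and suppose that $Z(v)$ is not a hyperplane of $V$ or that $\cC(v)$ is a subspace. Then there are unit vectors $w^0,\dots,w^\ell\in V$, with $\ell\le L$, such that
$$
w^0=-\frac{v}{\|v\|},\qquad\langle\Pi_vw^{j+1},w^j\rangle\ge\alpha\quad(0\le j<\ell),\qquad\|\Pi_vw^\ell\|^2=h(v).
$$
\end{lemma}

\begin{proof}
Let $z\in V$ be a unit vector with $\|\Pi_vz\|^2=h(v)$. Note that $z\notin Z(v)$ and $w^0\notin W$. If $Z(v)\ne W$, choose $\zeta\in W\setminus Z(v)$, taking $\zeta=z$ when $z\in W$. The segments $[w^0,\zeta]$ and $[\zeta,z]$ meet $W$ only at $\zeta$. If $Z(v)=W$, then $\cC(v)$ is a subspace, so we may change the sign of $z$ to make $[w^0,z]$ miss $W$.

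In both cases a path in $V\setminus Z(v)$ joins $w^0$ to $z$. Project it radially onto the unit sphere, and let $2\alpha'>0$ be the minimum of $\|\Pi_vw\|^2$ on the resulting curve. Choose points $w^j$ along the curve, with consecutive distances at most $\alpha'$. Then
$$
\langle\Pi_vw^{j+1},w^j\rangle\ge\|\Pi_vw^{j+1}\|^2-\alpha'\ge\alpha'.
$$

It remains to make the constants uniform. As $b$, $\lambda$ and $v$ vary, only finitely many pairs $(\sign\hx,\cC(v))$ occur. For each pair that satisfies the hypothesis, fix one point $\bar v$ that realizes it, together with its chain. For any other $v$ with the same pair, put $-v/\|v\|$ in front of that chain. Since $\Pi_v(-\bar v)$ is the restriction of $-\bar v$ to $I$, the new inner product is
$$
\frac{\langle\bar v_I,v_I\rangle}{\|\bar v\|\|v\|}\ge\frac{\min_{j\in I}|\bar v_j|}{\sqrt n\,\|\bar v\|}>0 .
$$
This bound does not depend on $v$.
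\end{proof}

\begin{theorem}\label{thm:upper}
Let $\rank A\ge2$ and $y\in Y$. There are weights and an integer
$$
k_*\le T(y)+n\ln\frac{\|\hx\|}\delta+C_V
$$
such that Algorithm \ref{alg} satisfies $\|x_k-\hx\|\le(1-h(y))^{k-k_*}\|\hx\|$ for all $k>k_*$.
\end{theorem}

\begin{proof}
We first find a separated $v\in Y$ that satisfies the hypothesis of Lemma \ref{lem:turn} and has $h(v)\ge h(y)$ and $T(v)\le T(y)+C_V$.

Take $v$ from Lemma \ref{lem:round}, and suppose that the hypothesis fails. Then $Z(v)=W$, and $|v_j|=\lambda$ for some $j$. The inequality $v_jw_j\le0$ holds on the subspace $W$, so $w_j=0$ there. Hence $w_j=\kappa w_i$ for all $w\in V$, where $\kappa$ depends only on $V$, $i$ and $j$. Taking $w=v$ gives $|\kappa|=\lambda/(\lambda+|\hx_i|)<1$, and so, for every $u$,
$$
T(u)\le\frac{n\lambda}{|\hx_i|}=\frac{n|\kappa|}{1-|\kappa|}\le C_V .
$$
We then replace $v$ by a vertex of the smallest face of $Y$ containing it, which does not decrease $h$. At a vertex, $Z(v)$ contains no line, because $\pm w\in Z(v)$ implies $v\pm tw\in Y$ for small $t$. As $\dim V\ge2$, it is not a hyperplane.

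Since $v$ is separated and $\tau\le|\hx|_{\min}$,
\begin{equation}\label{eq:local}
c(v+w)=\Pi_vw\qquad\text{for }\|w\|\le\tau .
\end{equation}
With the vectors of Lemma \ref{lem:turn}, put $t_j=(\alpha/2)^j\tau$ and $u^j=v+t_jw^j$. Let $\Gamma$ be the path through $0,u^0,\dots,u^\ell,v$. On each segment we verify the hypothesis of Lemma \ref{lem:path} and count the steps that start there.

The first segment consists of the points $(1-t)v$ with $1\ge t\ge\tau/\|v\|$. A step inside it decreases $t$ by
$$
-\frac{\langle c((1-t)v),v\rangle}{\|v\|^2}=\frac1{\|v\|^2}\sum_{j\in I}|v_j|\min\{t|v_j|,|\hx_j|\}>0 .
$$
Let $\bar t=\|\hx\|_\infty/\|v\|_\infty=\max_{j\in I}|\hx_j|/|v_j|$, and note that $\|v\|^2=\|p(v)\|^2+2f(\hx)$. For $t\ge\bar t$ the decrease equals $\langle v,\hx\rangle/\|v\|^2\ge1/(T(v)+2)$. For $t<\bar t$ the largest entry alone contributes at least $t/n$. Since $\bar t\|v\|\le\sqrt n\|\hx\|$, the number of steps starting on this segment is at most
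$$
T(v)+4+n\ln\frac{\sqrt n\|\hx\|}{\tau}.
$$

For $u\in[u^j,u^{j+1}]$, the monotonicity of $c$ and \eqref{eq:local} give
$$
\langle c(u),u^j-u^{j+1}\rangle\ge\langle c(u^{j+1}),u^j-u^{j+1}\rangle\ge t_{j+1}(\alpha t_j-t_{j+1})=t_{j+1}^2 .
$$
This segment has length at most $2t_j$, so a step inside it covers at least the fraction $\alpha^2/16$ of it. All these segments together take at most $L(16\alpha^{-2}+1)$ steps.

The last segment is therefore reached at an index $k_*$ that obeys the stated bound. At its point $v+tw^\ell$ we have $\langle c(v+tw^\ell),w^\ell\rangle=th(v)$, so each step multiplies $t$ by $1-h(v)\le1-h(y)$. Finally, $\|c(v+tw^\ell)\|\le t$, and $t\le\tau\le\|\hx\|$ at the index $k_*$.
\end{proof}

Combining the two bounds gives the precise form of \eqref{eq:law}.

\begin{theorem}\label{thm:main}
Let $\rank A\ge2$. For all nonzero $b\in\mathcal R(A)$, all $\lambda>0$ and all $0<\varepsilon<|\hx|_{\min}$,
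$$
|N(\varepsilon)-\Phi(\varepsilon)|\le n\ln\frac{\|\hx\|}{\delta}+C_V .
$$
For fixed $A$ and $b$, the right-hand side stays bounded as $\lambda\to\infty$.
\end{theorem}

\begin{proof}
The inequality follows from Theorem \ref{thm:lower}, where $\rho/\delta$ depends only on $V$, and from Theorem \ref{thm:upper} applied to a minimizer in $\Phi(\varepsilon)$.

For all large $\lambda$ the solution $\hx$ does not depend on $\lambda$; this is the exact regularization property \cite{yin}. A vertex of $Y$ is determined in $V$ by $\rank A$ independent equations of the form $v_j=\hx_j\pm\lambda$. Hence each number $v_j-\omega\lambda$ in the definition of $\delta$ is the value of one of finitely many affine functions of $\lambda$. Each of these either vanishes identically or is bounded away from zero for large $\lambda$.
\end{proof}

\begin{corollary}\label{cor:rate}
Let $\rank A\ge2$ and $h_*=\max_{v\in Y}h(v)$. Every admissible sequence satisfies
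$$
\liminf_{k\to\infty}\|x_k-\hx\|^{1/k}\ge1-h_*,
$$
and for suitable weights in Algorithm \ref{alg} the limit exists and equals $1-h_*$. Some weights give $x_k=\hx$ for a finite $k$ if and only if $h_*=1$. Moreover, $h_*\ge(\rank A)/n$.
\end{corollary}

\begin{proof}
If an admissible sequence reaches $\hx$, then Lemma \ref{lem:jump}, applied to the first step that ends in $Y$, gives $h_*=1$. So for $h_*<1$ the errors never vanish. Whenever an error is below $|\hx|_{\min}$, Theorem \ref{thm:lower} bounds it from below by a constant times $(1-h_*)^k$. Theorem \ref{thm:upper} gives the converse statements. At a vertex $v$, at least $\rank A$ entries have modulus at least $\lambda$. They are the largest entries and $\Pi_vv$ keeps them, so $h(v)\ge(\rank A)/n$.
\end{proof}

\section{Examples}\label{sec:4}

In this section the formula is evaluated for a small matrix, for a worst-case family and for random Gaussian matrices.

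The first example shows that the best dual solution depends on the tolerance. Let
$$
A=\begin{pmatrix}1&0&1\\0&1&1\end{pmatrix},\qquad b=\begin{pmatrix}1\\0\end{pmatrix},\qquad\lambda\ge2 .
$$
Then $\hx=(1,0,0)^T$, $\delta=1$, and $Y$ consists of the points $(\lambda+1,-t,\lambda+1-t)^T$ with $1\le t\le\lambda$. Inside this segment $h=2/3$, and the least value of $T$ is $\frac32\lambda+O(1)$. At the endpoints $T=2\lambda+O(1)$ and $h=1$, since their cones contain the vectors $(1,0,1)^T$ and $(1,-1,0)^T$ of $V$, respectively. Thus, uniformly for $\lambda\ge2$ and $0<\varepsilon<1$,
$$
N(\varepsilon)=\min\left\{\tfrac32\lambda+\log_3(1/\varepsilon),\ 2\lambda\right\}+O(1).
$$

Next we express the worst case through the quantities in \eqref{eq:q}.

\begin{theorem}\label{thm:worst}
\emph{(a)} If $\rank A\ge2$ and $0<\varepsilon<|\hx|_{\min}$, then
$$
N(\varepsilon)\le K\left(\frac{\lambda s}{\|\hx\|_1}+2+\ln\frac{\|\hx\|}{\varepsilon}\right)+n\ln\frac{\|\hx\|}\delta+C_V .
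$$
\emph{(b)} Let $m\ge2$, $l\ge1$, $0<\vartheta<1$ and $a=(1,\vartheta,\dots,\vartheta)^T\in\R^{l+1}$. Let $A$ be block diagonal with $m$ blocks $a^T$, and let $b=(1,\dots,1)^T$. Then $K=l+\vartheta^{-2}$. Uniformly for all large $\lambda$ and all $0<\varepsilon<1$,
$$
N(\varepsilon)=\vartheta^2K\frac{\lambda s}{\|\hx\|_1}+\frac{\ln(\|\hx\|/\varepsilon)}{-\ln\bigl(1-1/(\vartheta^2K)\bigr)}+O(1),
$$
where the implied constant depends on $A$. For these $\lambda$, every admissible sequence also satisfies $D(x_1^*)\ge(1-4q/\vartheta^2)D(x_0^*)$.
\end{theorem}

\begin{proof}
(a) We use the usual argument for estimating Hoffman constants. Let $v$ be the point of $Y$ of least norm. Its optimality condition is $v=-Pw$ with $w\in\cC(v)$. By Carath\'eodory's theorem for cones, we may assume that the columns of $P$, and hence of $A$, indexed by $\supp w$ are linearly independent. Then
$$
\tilde\sigma_{\min}(A)\|w\|\le\|Aw\|=\|Av\|\le\sigma_{\max}(A)\|v\| .
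$$
Thus $\|w\|\le\sqrt K\|v\|$, which gives $g(v)\ge h(v)\ge1/K$. Moreover,
$$
\|v\|^2=-\langle w,v\rangle\le-\langle w_I,v_I\rangle\le\sqrt K\,\|v\|\|v_I\| .
$$
Since $\|v_I\|^2=s\lambda^2+2f(\hx)$, we get $T(v)\le\|v\|^2/f(\hx)\le K(\lambda s/\|\hx\|_1+2)$. Now apply Theorem \ref{thm:main}.

(b) Every column submatrix has orthogonal rows. Hence $\sigma_{\max}(A)=\|a\|$, $\tilde\sigma_{\min}(A)=\vartheta$ and $\|a\|^2=\vartheta^2K$. Let $\vartheta(\lambda+1)<\lambda$, and let $v\in V$ have all its blocks equal to $(\lambda+1)a$. Each block of $S_\lambda(v)$ is $(1,0,\dots,0)^T$, so $AS_\lambda(v)=b$ and $\hx=S_\lambda(v)$.

A vector of $V$ is determined by its entries on $I$, so $Y=\{v\}$. The cone $\cC(v)$ is the coordinate subspace of $I$. Therefore $s=\|\hx\|_1=m$,
$$
h(v)=\frac1{\|a\|^2},\qquad T(v)=\frac{(\lambda+1)^2\|a\|^2}{\lambda+1/2}-2=\|a\|^2\lambda+O(1),
$$
and Theorem \ref{thm:main} gives the formula.

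Finally, \eqref{eq:adm} implies $\|x_1^*\|\le\|P\hx\|$, so $D(x_1^*)\ge f(\hx)-\|P\hx\|^2$. Here $\|P\hx\|^2=m/(\vartheta^2K)$, $f(\hx)=m(2\lambda+1)/2$ and $q=1/(2K(2\lambda+1))$.
\end{proof}

In part (b), $\vartheta$ can be close to $1$ and $K$ can be arbitrarily large. So neither the coefficient $K$ of $\lambda s/\|\hx\|_1$ nor that of $\ln(1/\varepsilon)$ in part (a) can be reduced by a constant factor. In particular, no rule for the weights has a complexity bound of order $q^{-1/2}\ln(1/\varepsilon)$ on all problems, and none guarantees a contraction factor $1-\kappa q$ in every step with a constant $\kappa>4$.

Every choice of weights is also slow on typical wide matrices. We use Gordon's inequality \cite{gordon}, combined with Gaussian concentration, in the following form. Let $G$ be an $l\times m$ matrix and $\xi\in\R^l$ a vector, both with independent standard normal entries, and let $\|\cdot\|_X\le\|\cdot\|$ be a norm on $\R^l$. For $t>0$, with probability at least $1-2\exp(-t^2/2)$,
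\begin{equation}\label{eq:gordon}
\bigl|\,\|Gy\|_X-\mathbb E\|\xi\|_X\bigr|\le\sqrt m+t\qquad\text{for all unit vectors }y\in\R^m .
\end{equation}

\begin{theorem}\label{thm:gauss}
Let $m\to\infty$ and $n/m\to\infty$, and let $A$ have independent standard normal entries. For each size, fix $\lambda>0$ and a nonrandom vector $x^\natural\ne0$ with at most $m$ nonzero entries, and put $b=Ax^\natural$. There is an event of probability $1-o(1)$ on which $\hx=x^\natural$ implies the following.
\begin{itemize}
\item[\emph{(a)}] The best asymptotic convergence factor over all weights is
$$
1-h_*=1-(2+o(1))\frac mn\ln\frac nm .
$$
\item[\emph{(b)}] Every admissible sequence with $\supp x_k\subset I$ for all large $k$ satisfies
$$
\liminf_{k\to\infty}\|x_k-\hx\|^{1/k}\ge1-(4+o(1))\frac mn .
$$
\item[\emph{(c)}] Every admissible sequence with $\|x_N-\hx\|<|\hx|_{\min}$ satisfies
$$
N\ge\left(\frac18-o(1)\right)\frac nm\cdot\frac{s\lambda^2}{f(\hx)} .
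$$
\end{itemize}
\end{theorem}

\begin{proof}
Let $\|z\|_{(m)}$ be the Euclidean norm of the $m$ entries of $z\in\R^n$ of largest modulus. Then
$$
\mathbb E\|\xi\|_{(m)}=(1+o(1))\sqrt{2m\ln(n/m)} .
$$
To see this, fix $0<\kappa<1$ and put $t_\pm=\sqrt{2(1\pm\kappa)\ln(n/m)}$. The number of entries with $|\xi_j|>t_-$ is binomial, and its mean divided by $m$ tends to infinity. Hence $\|\xi\|_{(m)}\ge\sqrt m\,t_-$ with probability $1-o(1)$. Conversely, $\|\xi\|_{(m)}^2\le mt_+^2+\sum_j\xi_j^2\mathbf 1_{\{|\xi_j|>t_+\}}$, and the sum has mean $o(m)$.

Apply \eqref{eq:gordon} with $t=m^{1/4}$ three times: to $A^T$ with the norms $\|\cdot\|$ and $\|\cdot\|_{(m)}$, and to the rows of $A^T$ indexed by $\supp x^\natural$ with the Euclidean norm. We work on the resulting event and assume $\hx=x^\natural$. Then $\rank A=m$ and, uniformly over the unit vectors $z\in V$,
\begin{equation}\label{eq:top}
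\|z\|_{(m)}^2=(2+o(1))\frac mn\ln\frac nm,\qquad\|z_I\|^2\le\theta:=(4+o(1))\frac mn .
\end{equation}

Almost surely, no $v\in Y$ has $m+1$ entries of modulus at least $\lambda$. Indeed, such entries have the form $x_j^\natural\pm\lambda$. One of finitely many fixed nonzero vectors would then lie in the range of an $(m+1)\times m$ submatrix of $A^T$, which has probability zero.

Consequently $\|\Pi_vz\|\le\|z\|_{(m)}$ for all $v\in Y$. A vertex $v$ has exactly $m$ entries of modulus at least $\lambda$, so $\|\Pi_vv\|=\|v\|_{(m)}$. Now \eqref{eq:top} and Corollary \ref{cor:rate} prove (a).

For (b), the second bound in \eqref{eq:top} gives $\|Pw\|^2\le\theta\|w\|^2$ for every $w$ supported in $I$. By Lemma \ref{lem:short}, $e(x_{k+1}^*)\ge(1-\theta)e(x_k^*)$ for all large $k$. These distances are positive because $h_*<1$, and \eqref{eq:eb} transfers the bound to $\|x_k-\hx\|$.

For (c), all entries of $x_N^*$ on $I$ exceed $\lambda$ in modulus. Thus $\|x_N^*\|^2\ge s\lambda^2/\theta$, and Lemma \ref{lem:energy} applies.
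\end{proof}

The condition $\hx=x^\natural$ holds with high probability if $\lambda\ge10\|x^\natural\|_\infty$ and $m$ is at least a sufficiently large constant times $s(1+\ln(n/s))$, where $s$ is the sparsity of $x^\natural$ \cite{laiyin}. By parts (a) and (b), an optimal sequence must have spurious nonzero entries infinitely often. Identifying the support costs a factor of at least $(\frac12-o(1))\ln(n/m)$ in the asymptotic number of iterations per digit.

\section{Conclusion}\label{sec:5}

For problems of rank at least two and tolerances below $|\hx|_{\min}$, the least iteration count of the surrogate hyperplane sparse Kaczmarz method has been determined up to an additive term that is bounded independently of the tolerance. It is the minimum, over all dual solutions, of the time needed to approach that solution plus the time needed to converge at the best rate available there. The lower bound comes from the step length restriction \eqref{eq:adm}, which no choice of hyperplane removes. A method that beats it must therefore take steps that violate \eqref{eq:adm}, as exact Bregman projections, over-relaxation and acceleration of Nesterov type can.

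\end{document}
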